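# What the Orthokurtosis Measures: Monotonicity, Uniqueness and Large-Sample Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthokurtosis was introduced as a fourth-order feature whose gradient is orthogonal to those of the mean, variance and skewness. We determine what it measures. A smooth increasing transformation never lowers the orthokurtosis if and only if its Schwarzian derivative is nonnegative. This yields a transitive kurtosis order for asymmetric data. Conversely, the smooth transformations that never lower a given nonconstant location-scale invariant feature are all convex, all concave, or all have Schwarzian of one sign. Among continuous, reflection-invariant shape features that equal the kurtosis on unskewed signals, only the orthokurtosis is monotone under even one smooth nonaffine map. Finally, we find its almost sure limit for independent samples, without moment assumptions. For skewed laws with two unbounded tails the limit is infinite, and under a mild tail condition the orthokurtosis grows like $N^{1/3}|\gamma|^{4/3}$, where $\gamma$ is the skewness.

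## 1 Introduction

A descriptor is easiest to interpret when we know which distortions of the data make it grow. The mean grows when samples are pushed to the right, and the variance grows when they are pulled apart. The skewness grows under increasing convex maps, as van Zwet showed [2]. The kurtosis obeys a similar rule only for symmetric data.

As an example, take the square root of the signal $(1,4,9,16)$ twice. Its kurtosis goes from $1.72$ down to $1.64$ and then up to $1.69$, because the change in skewness interferes with the change in shape.

This interference is an old problem. Oja [3] considered calling $R(X)$ more kurtotic than $X$ when $R'''\ge0$, and noted that this relation is not transitive. Eberl and Klar [4], [5] showed that no functional increases strictly along it. They concluded that kurtosis measures in the classical order-based sense do not exist, and they recovered transitivity within sets of equally skewed laws. Other proposals symmetrize the law about its median [6] or adjust the measure for skewness [7], [8].

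Martínez-Enríquez, González and Portilla [1] approached the coupling of skewness and kurtosis differently. They call two features *decoupled* if their gradients are orthogonal, and they construct a fourth-order feature, the *orthokurtosis*, that is decoupled from the first three standardized moments. Their construction says what this feature ignores. Here we ask what it responds to, and what it estimates.

In the example above the orthokurtosis takes the values $1.59$, $1.64$, $1.65$. We prove that it is monotone under exactly the maps with nonnegative Schwarzian derivative. These maps define an order that needs no center, is transitive on all laws, and is the largest reflection-symmetric transformation order inside Oja's. We then show that there was no choice in the matter: a continuous, reflection-invariant shape feature that is monotone under a single smooth nonaffine map must be decoupled from the skewness. Decoupling has a price, however. For common skewed laws the normalization in [1] removes the skewness by ejecting one sample, and to leading order the orthokurtosis becomes a function of the skewness.

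Several ingredients are classical. The link between cross-ratios and the Schwarzian is standard in one-dimensional dynamics [9]. Loewner [10], [11] studied composition-closed classes containing the Möbius maps through their infinitesimal generators, and our classification follows that method, without assuming that the class contains the Möbius maps or is closed under limits. Keenan and Snow [12] used the Schwarzian to rank utility functions by downside risk aversion, and the Schwarzian of a quantile function appears in [13]. We also use the sign-change argument of Karlin and Novikoff [14] and the recursion behind Wall's chain sequences [15]. A single coordinate absorbs a moment constraint in other models too [16]. To our knowledge the kurtosis order, the characterization of the orthokurtosis and its limit theory are new.

Section 2 fixes notation. Section 3 finds the transformations that increase the orthokurtosis, and Section 4 proves the classification and uniqueness results. Section 5 treats large samples, Section 6 gives examples, and Section 7 concludes. The probabilistic proofs are in the appendices.

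## 2 Preliminary Concepts

### 2.1 Möbius maps and the orthokurtosis

A signal is a vector $\mathbf x\in\mathbb R^N$, with $N\ge4$. Scalar functions act on it entrywise. We write $m_k=\frac1N\sum_i x_i^k$ for its raw moments, $\gamma$ for its skewness and $\kappa$ for its kurtosis. A signal is *balanced* if fewer than half of its entries equal its maximum and fewer than half equal its minimum. It then takes at least three values.

A *Möbius map* is $M(t)=(at+b)/(ct+d)$ with $ad-bc>0$. It is *admissible* for $\mathbf x$ if it is affine or if all entries lie strictly on one side of its pole. The maps
$$M_s(t)=\frac{t}{1-st}$$
form the flow of the vector field $t^2$. If $\min\mathbf x<0<\max\mathbf x$, every admissible map is an $M_s$ with $1/\min\mathbf x<s<1/\max\mathbf x$, followed by an increasing affine map.

The next statement is the construction of [1], with the condition on ties made explicit.

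**Proposition 2.1.** *A balanced signal $\mathbf x$ has exactly one admissible Möbius image $\hat{\mathbf x}$ with $(m_1,m_2,m_3)=(0,1,0)$.*

*Proof.* Center $\mathbf x$. Let $\sigma,\gamma,\kappa$ be the standard deviation, skewness and kurtosis of $M_s(\mathbf x)$, and let $\mathbf z$ be its standardization. Differentiation gives
$$\frac{d\gamma}{ds}=3\sigma(\kappa-\gamma^2-1)=\frac{3\sigma}{N}\sum_i(z_i^2-\gamma z_i-1)^2>0.\tag{1}$$
As $s\uparrow1/\max\mathbf x$, the rescaled signal tends to the indicator of its maximal entries. This has positive skewness because $\mathbf x$ is balanced. The limit at the other end is negative for the same reason. Hence $\gamma$ vanishes exactly once. ∎

The *orthokurtosis* is $K(\mathbf x)=m_4(\hat{\mathbf x})$. It is continuous, by (1) and the implicit function theorem. By uniqueness, it is unchanged by admissible Möbius maps and by $\mathbf x\mapsto-\mathbf x$.

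The gradients of the mean, variance and skewness span the same space as $\mathbf 1,\mathbf x,\mathbf x^2$. Therefore a differentiable feature on the balanced signals is decoupled from these three exactly when it is invariant under admissible Möbius maps.

### 2.2 Motivating example: four samples

For $a<b<c<d$, define the *cross-ratio*
$$[a,b,c,d]=\frac{(b-a)(d-c)}{(c-a)(d-b)}\in(0,1).$$
It is Möbius invariant, and it is large when the middle gap is small compared with both outer gaps.

Four points with cross-ratio $r^2$ have the admissible image $(-1-r,-1+r,1-r,1+r)$. This image is symmetric, so
$$K=1+\frac{4r^2}{(1+r^2)^2}.$$
Thus for $N=4$ the orthokurtosis is an increasing function of the cross-ratio. We now extend this monotonicity to every $N$.

## 3 Transformations that Increase the Orthokurtosis

### 3.1 Comparing two signals

Let $\mathcal C_n=\{x_1<\dots<x_n\}$, and put $c_i(\mathbf x)=[x_i,x_{i+1},x_{i+2},x_{i+3}]$. Given nonnegative integers $w_1,\dots,w_n$, the *resample* $\mathbf x^w$ contains $w_i$ copies of $x_i$.

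**Theorem 3.1.** *For $\mathbf x,\mathbf y\in\mathcal C_n$ the following are equivalent.*

1. *$c_i(\mathbf x)\le c_i(\mathbf y)$ for $i=1,\dots,n-3$.*
2. *$K(\mathbf x^w)\le K(\mathbf y^w)$ for every balanced resample.*
3. *$[x_i,x_j,x_k,x_l]\le[y_i,y_j,y_k,y_l]$ for all $i<j<k<l$.*

*The inequality in 2 is strict if all $w_i\ge1$ and some inequality in 1 is strict.*

*Proof.* Assume 1. After discarding indices at the two ends, we may assume $w_1,w_n\ge1$. Apply to $\mathbf x$ and $\mathbf y$ the Möbius maps that normalize $\mathbf x^w$ and $\mathbf y^w$. The cross-ratios do not change, and the two resamples now share three moments. Hence
$$\sum_i w_i\int_{x_i}^{y_i}q(t)\,dt=0\quad\text{for every polynomial $q$ of degree at most 2.}\tag{2}$$

Put $g_i(\mathbf x)=(x_{i+2}-x_{i+1})/(x_{i+2}-x_i)$. Then
$$g_{i+1}=\frac{c_i}{1-g_i}.$$
So once $g_i(\mathbf y)\ge g_i(\mathbf x)$ holds, it holds for all later indices. In terms of the slopes $\rho_i=(y_{i+1}-y_i)/(x_{i+1}-x_i)$, this inequality reads $\rho_{i+1}\ge\rho_i$. The slopes therefore first decrease and then never decrease, and $\{i:\rho_i\le1\}$ is a block of consecutive indices.

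It follows that $y_i-x_i$ rises, then falls weakly, then rises, where any phase may be empty. Its nonzero signs thus follow the pattern $-,+,-,+$, possibly with some runs missing.

If $\mathbf x^w=\mathbf y^w$, the orthokurtoses agree. Otherwise consider the indices with $w_i>0$ and $y_i\ne x_i$, and let $J_i$ be the closed interval between $x_i$ and $y_i$. If $i<j$ and the two differences have opposite signs, then $J_i$ lies strictly to the left of $J_j$, because both sequences increase. So there are points $t_1<\dots<t_r$, with $r\le3$, separating the intervals of consecutive runs.

Let $\pi(t)=\prod_k(t-t_k)$. The integrals $\int_{x_i}^{y_i}\pi$ all have the same strict sign. By (2), this forces $r=3$. The last run is then positive, so all these integrals are positive. Since $t^3-\pi(t)$ has degree at most 2, (2) gives
$$\sum_i w_i(y_i^4-x_i^4)=4\sum_i w_i\int_{x_i}^{y_i}\pi(t)\,dt>0.$$
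This proves 2. It also proves the last assertion, whose hypotheses exclude $\mathbf x^w=\mathbf y^w$.

If 3 fails for four indices, the strict inequality applied to those four, with $\mathbf x$ and $\mathbf y$ exchanged, contradicts 2. Finally, 3 contains 1. ∎

### 3.2 Pointwise transformations

A map $R$ on an open interval is *regular* if it is three times differentiable and $R'>0$. This is the smoothness assumed in [4]. Its *Schwarzian derivative* is
$$SR=\frac{R'''}{R'}-\frac32\Big(\frac{R''}{R'}\Big)^2 .$$

We will use the following magnification at a point $p$. Put $\alpha=R''(p)/(2R'(p))$. Taylor's theorem gives, uniformly for bounded $t$ as $h\downarrow0$,
$$R_h(t):=\frac{R(p+ht)-R(p)}{hR'(p)}=t+\alpha ht^2+o(h),\tag{3}$$
$$M_{-\alpha h}(R_h(t))=t+\tfrac16SR(p)\,h^2t^3+o(h^2).\tag{4}$$

We say that $R$ *raises* a feature $T$ on $\mathcal C_N$ if $T(R(\mathbf x))\ge T(\mathbf x)$ for every $\mathbf x\in\mathcal C_N$ with entries in the domain of $R$.

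**Proposition 3.2.** *Fix $N\ge4$. A continuous strictly increasing map raises $K$ if and only if it decreases no cross-ratio. A regular map does so if and only if $SR\ge0$.*

*Proof.* A map that decreases no cross-ratio raises $K$, by Theorem 3.1. If it decreases one, it strictly lowers $K$ on the resample of those four points with weights $(1,1,N-3,1)$. By continuity it then lowers $K$ on nearby points of $\mathcal C_N$.

If $SR(p)<0$, then (4) shows that $R$ decreases $[p-2h,p-h,p+h,p+2h]$ for small $h$.

Now let $SR\ge0$ and $a<b<c<d$. Following $R$ by an admissible Möbius map changes neither $SR$ nor the cross-ratios, so we may assume that $R$ fixes $a$, $b$ and $d$. The function $u=(R')^{-1/2}$ satisfies $u''=-\frac12(SR)u$, so it is concave. If $R(c)>c$, the mean value theorem gives three successive points where $u=1$, $u<1$ and $u>1$, which contradicts concavity. Hence $R(c)\le c$, and the cross-ratio does not decrease. ∎

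## 4 Monotonicity Forces Decoupling

### 4.1 The four maximal classes

A *transformation class* is a set of regular maps that contains the increasing affine maps and is closed under composition and under restriction to open subintervals. Four examples are
$$\mathcal V_\pm=\{R:\pm R''\ge0\},\qquad \mathcal S_\pm=\{R:\pm SR\ge0\}.$$
The maps in $\mathcal V_\pm$ raise $\pm\gamma$ [2]. The maps in $\mathcal S_\pm$ raise $\pm K$, by Proposition 3.2 applied to $R$ or to $R^{-1}$. We show that a class escaping these four orders nothing at all.

**Theorem 4.1.** *Let $\mathcal G$ be a transformation class contained in neither $\mathcal V_+$ nor $\mathcal V_-$.*

*(a) Every Möbius map is a uniform limit of members of $\mathcal G$ on each compact interval avoiding its pole.*

*(b) If $\mathcal G$ is also contained in neither $\mathcal S_+$ nor $\mathcal S_-$, then for every $N$ and all $\mathbf x,\mathbf y\in\mathcal C_N$ there is $R\in\mathcal G$ with $R(\mathbf x)=\mathbf y$.*

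*Proof.* A *family* will mean a jointly continuous function $\Psi_\lambda(t)$, with $\lambda$ in a compact set and $t$ in a compact interval. Call it *approximable* if it is a uniform limit of families whose members are restrictions of maps in $\mathcal G$. This property is preserved by uniform limits and by continuous changes of parameter. It is also preserved by composition, when the values of the inner family lie in the interior of the interval of the outer one.

Let $W$ be the set of polynomials $\xi$ such that on every compact interval there is an approximable family
$$\Phi_h(t)=t+h\xi(t)+o(h),\qquad 0\le h\le h_0,$$
with the error uniform in $t$. It contains $\pm1$ and $\pm t$, and it is closed under positive multiples.

If $\xi\in W$, its flow $(\phi^\xi_\tau)_{0\le\tau\le\tau_0}$ is approximable on every compact interval where it exists. To see this, take $\Phi_h$ on an interval containing the trajectories in its interior. The $n$-fold iterate of $\Phi_{\tau/n}$ is Euler's scheme with error $o(1/n)$ per step, so it converges to $\phi_\tau^\xi$ uniformly in $\tau$ and $t$.

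(a) By hypothesis, the coefficient $\alpha$ in (3) takes both signs as $R\in\mathcal G$ and $p$ vary. Hence $\pm t^2\in W$. The flows of these fields are the maps $M_s$, and together with affine maps they give all Möbius maps on the stated intervals.

(b) The left side of (4) is now approximable, and $SR(p)$ takes both signs. Using $h^2$ as the parameter, we obtain $\pm t^3\in W$.

If $\pm\xi,\pm\eta\in W$, the commutators of their flows, run for time $\sqrt h$, show that $\pm(\xi\eta'-\xi'\eta)\in W$. For $\xi=t^2$ and $\eta=t^k$ this bracket is $(k-2)t^{k+1}$. By induction $\pm t^k\in W$ for all $k$. The flows of these fields are approximable for times of both signs, since $\phi^\xi_\tau=\phi^{\xi}_{\max(\tau,0)}\circ\phi^{-\xi}_{\max(-\tau,0)}$.

For $\lambda$ in a small closed ball around $0\in\mathbb R^N$, put
$$\Psi_\lambda=\phi^{1}_{\lambda_0}\circ\phi^{t}_{\lambda_1}\circ\dots\circ\phi^{t^{N-1}}_{\lambda_{N-1}}.$$
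The derivative of $\lambda\mapsto\Psi_\lambda(\mathbf y)$ at $0$ is a Vandermonde matrix. So this map is a homeomorphism of the ball onto a neighborhood of $\mathbf y$. In particular the orbits of the flows are open in the connected set $\mathcal C_N$, and some finite composition $\Theta$ of flows sends $\mathbf x$ to $\mathbf y$.

A scalar flow that exists at the two extreme entries of a signal exists on a neighborhood of the interval between them. Therefore $\Psi_\lambda\circ\Theta$ is approximable on $[x_1,x_N]$. Choose a family $G_\lambda\in\mathcal G$ close to it. Then $\lambda\mapsto G_\lambda(\mathbf x)$ is continuous and uniformly close to the homeomorphism above. By invariance of the Brouwer degree, it takes the value $\mathbf y$. ∎

### 4.2 A characterization of the orthokurtosis

A *shape feature* is any function $T:\mathcal C_N\to\mathbb R$ with $T(a\mathbf x+b)=T(\mathbf x)$ for all $a>0$ and all $b$. It is *even* if $T(-x_N,\dots,-x_1)=T(\mathbf x)$, as is required of a kurtosis.

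**Theorem 4.2.** *Let $T$ be a shape feature.*

*(a) If $T$ is not constant, the regular maps that raise $T$ all lie in a single one of $\mathcal V_+,\mathcal V_-,\mathcal S_+,\mathcal S_-$.*

*(b) If $T$ is continuous and even, and some nonaffine regular map raises it, then $T$ is invariant under admissible Möbius maps.*

*(c) If, in addition to the hypotheses of (b), $T=\kappa$ on signals with zero skewness, then $T=K$.*

*Proof.* The regular maps that raise $T$ form a transformation class. If it escapes all four classes, Theorem 4.1(b) gives $T(\mathbf y)\ge T(\mathbf x)$ for all $\mathbf x,\mathbf y$. This proves (a).

If $T$ is even and $R$ raises it, so does $t\mapsto-R(-t)$. When $R$ is not affine, second derivatives of both signs therefore occur in the class. Theorem 4.1(a) and continuity give $T(M(\mathbf x))\ge T(\mathbf x)$ for every admissible $M$. Applying this also to $M^{-1}$ proves (b).

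For (c), we have $T(\mathbf x)=T(\hat{\mathbf x})=\kappa(\hat{\mathbf x})=K(\mathbf x)$. ∎

Part (a) assumes no regularity of $T$. It says that whenever a set of regular maps moves some shape feature in one direction, it also moves the skewness or the orthokurtosis in one direction. Part (b) derives the decoupling condition of [1] from monotonicity, with no reference to gradients.

Part (b) also rules out the usual alternatives. As in the proof of Proposition 2.1, every $\mathbf x\in\mathcal C_N$ has admissible images tending to $(0,\dots,0,1)$. A Möbius-invariant feature with a limit at that point is therefore constant. Consequently no nonaffine regular map raises the classical kurtosis, the L-kurtosis or Blest's coefficient [7].

### 4.3 Relation to Oja's order

**Proposition 4.3.** *A shape feature raised by every regular map with $R'''\ge0$ is constant. Among the transformation classes that consist of such maps and are closed under $R\mapsto-R(-\,\cdot)$, the class $\mathcal S_+$ is the largest.*

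*Proof.* On $(0,\infty)$, both $t^3$ and $t^{1/3}$ have positive third derivative. Their second derivatives have opposite signs, and so do their Schwarzians. Theorem 4.2(a) gives the first claim.

The class $\mathcal S_+$ is closed under reflection, and $SR\ge0$ implies $R'''\ge0$. Conversely, let $R$ belong to a class as in the statement. Normalize it affinely at any point, so that $R(t)=t+\alpha t^2+\beta t^3+o(t^3)$. The class contains
$$-R(-R(t))=t+2(\beta-\alpha^2)t^3+o(t^3).$$
Its third derivative at $0$ is nonnegative, so $SR(0)=6(\beta-\alpha^2)\ge0$. ∎

The order defined by $\mathcal S_+$ does not rank two different shapes that are both supported on the whole line. Indeed, a positive concave function $(R')^{-1/2}$ on $\mathbb R$ is constant. This limitation cannot be avoided. Applying the same remark to $R^{-1}$ and using Theorem 4.2(a), we see that no nonaffine regular bijection of $\mathbb R$ raises any nonconstant even shape feature. Van Zwet's comparisons of symmetric signals remain valid for $K$, since $K=\kappa$ there.

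## 5 The Orthokurtosis of Large Samples

Let $X,X_1,X_2,\dots$ be independent and identically distributed, and put $K_N=K(X_1,\dots,X_N)$. We assume throughout that neither endpoint of the support carries mass $1/2$ or more. Then there is a threshold exceeded with probability strictly between $0$ and $1/2$, and likewise at the lower end. So almost surely the sample is eventually balanced.

### 5.1 What is being estimated

A Möbius map $M$ is admissible for $X$ if it is affine or if $X$ lies almost surely strictly on one side of its pole. Suppose that some admissible image $Z=M(X)$ has
$$\mathbb EZ=0,\qquad \mathbb EZ^2=1,\qquad \mathbb EZ^3=0,\qquad \mathbb EZ^4<\infty.$$
In that case we set $K(X)=\mathbb EZ^4$. Otherwise we set $K(X)=\infty$. The next theorem shows in particular that this value is well defined.

**Theorem 5.1.** *Almost surely, $K_N\to K(X)$. If $K=K(X)$ is finite and $\mathbb EZ^8<\infty$, then $\sqrt N(K_N-K)$ is asymptotically normal with mean zero and variance $\mathbb E\psi(Z)^2$, where*
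$$\psi(z)=z^4-2Kz^2+K-\frac{4\,\mathbb EZ^5}{3(K-1)}(z^3-3z).$$

The proof is in Appendix A. Combining the theorem with Proposition 3.2 gives $K(X)\le K(R(X))$ whenever $SR\ge0$. Thus the orthokurtosis is an order-based kurtosis measure for asymmetric laws, with no moment assumption.

### 5.2 Normalization by ejecting one sample

The value $\infty$ is not confined to heavy tails. We state the result for negative skewness. The positive case follows by reflection.

**Theorem 5.2.** *Suppose that $\mathbb E|X|^3<\infty$, that $X$ has skewness $\gamma<0$, and that $X$ is unbounded above. Then almost surely*
$$K_N\to\infty,\qquad\limsup_N N^{-1/3}K_N\le|\gamma|^{4/3}.$$
*Suppose also that for large $t$ the tail $\bar F(t)=\mathbb P(X>t)$ has a density $f$ with*
$$t^2f(t)\le C\,\bar F(t)^{1-\beta}\quad\text{for some }C\text{ and some }0<\beta<\tfrac13.\tag{5}$$
*Then, in probability,*
$$\frac{K_N}{N^{1/3}}\longrightarrow|\gamma|^{4/3},$$
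*and the largest normalized sample is $(1+o(1))(N|\gamma|)^{1/3}$.*

The proof is in Appendix B. It shows that the bulk of the signal is asymptotically only standardized, so it remains skewed. One entry cancels the third moment of all the others.

## 6 Two Study Cases

### 6.1 Positive data and power transformations

We have $S(t^p)=(1-p^2)/(2t^2)$ and $S(\log t)=1/(2t^2)$. So the logarithm, and gamma correction with any exponent $0<p<1$, raise the orthokurtosis of every balanced positive signal.

Suppose $X>0$ has finite positive skewness, and $1/X$ has either positive skewness or an infinite third moment. The skewness of $Y_c=1/(X+c)$ is continuous in $c>0$, and it is negative for large $c$. It is positive for small $c$. When the third moment of $1/X$ is infinite, this follows from
$$\mathbb EY_c^2\le L^2+(\mathbb EY_c^3)^{2/3}\,\mathbb P(1/X>L)^{1/3}\qquad(L>0),$$
which gives $\mathbb EY_c^2=o\big((\mathbb EY_c^3)^{2/3}\big)$ as $c\downarrow0$.

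Hence the skewness vanishes for some $c>0$, the normalized variable $Z$ is bounded, and both parts of Theorem 5.1 apply. This covers the Gamma laws and the powers of a half-normal variable used in the regression experiments of [1]. The third family used there is symmetric with finite moments. None of those experiments could therefore have shown the divergence.

### 6.2 Skewed data with an unbounded short tail

Every law with nonzero finite skewness and two unbounded tails has $K(X)=\infty$. Condition (5) holds for the skew-normal, asymmetric Laplace and Gumbel laws, after reflection if necessary. It also holds for Pareto tails of index greater than 3. For these laws, when skewed, the sample skewness $\gamma_N$ satisfies
$$\frac{K_N}{N^{1/3}|\gamma_N|^{4/3}}\longrightarrow1\quad\text{in probability},$$
although the two features have exactly orthogonal gradients.

The Weibull family shows both regimes. Its members are powers of an exponential variable, so $K(X)$ is nondecreasing in the shape parameter $k$. At the value $k_0\approx3.60$ where the skewness vanishes, $K(X)$ equals the finite classical kurtosis. For $k>k_0$ the skewness is negative and (5) holds. So the orthokurtosis converges for $k\le k_0$ and grows like $N^{1/3}$ for $k>k_0$.

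## 7 Conclusions and Future Work

The orthokurtosis is a strictly increasing function of the $N-3$ consecutive cross-ratios of the sorted signal. It is related to the Schwarzian derivative as the skewness is related to convexity, and these two are the only maximal ways, up to sign, of ordering shapes by smooth pointwise transformations. Monotonicity singles out the orthokurtosis among continuous even extensions of the classical kurtosis. On skewed data with two long tails, its values should not be compared across sample sizes.

Two questions remain. Theorem 4.1 assumes three derivatives, and we do not know whether an analogue holds for arbitrary increasing homeomorphisms. The large-sample behavior of the features of order five and higher in [1] is also unknown. They are computed from the normalized signal, so they start from the outlier found here.

## Appendix A: Proof of Theorem 5.1

### A.1 The finite case

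By Möbius invariance we may replace $X_i$ by $Z_i=M(X_i)$. Put $K=\mathbb EZ^4$. Since $Z$ takes at least three values, $K>1$.

Let $\varepsilon=N^{-1/4}$, and let $m_k(s)$ be the raw moments of the signal $(M_s(Z_i))_{i\le N}$. The following hold almost surely.

- By the Borel–Cantelli lemma, $\varepsilon\max_{i\le N}|Z_i|\to0$.
- By the Marcinkiewicz–Zygmund law, $m_1(0)$ and $m_3(0)$ are $o(\varepsilon)$. This law states that sums of $N$ independent copies of a centered variable in $L^{4/3}$ are $o(N^{3/4})$.

For $|s|\le\varepsilon$ we have $(1-sZ_i)^{-k}=1+ksZ_i(1+o(1))$, uniformly in $i$ and $s$. The strong law then gives, uniformly in $s$,
$$m_k(s)=m_k(0)+ks\,\mathbb EZ^{k+1}+o(\varepsilon)\quad(k\le3),\qquad m_4(s)\to K.$$
The third central moment $m_3-3m_1m_2+2m_1^3$ is therefore $3(K-1)s+o(\varepsilon)$. For large $N$ it vanishes at some $s_N\in(-\varepsilon,\varepsilon)$. The kurtosis at $s_N$ is $K_N$, and it tends to $K$.

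If $\mathbb EZ^8<\infty$, one more term of the expansion gives
$$m_k(s)=m_k(0)+ks\,m_{k+1}(0)+O(s^2)\qquad(k\le4).$$
Also $m_k(0)-\mathbb EZ^k=O_P(N^{-1/2})$ for $k\le4$. Setting the third central moment to zero yields
$$s_N=-\frac{m_3(0)-3m_1(0)}{3(K-1)}+o_P(N^{-1/2}).$$
As a function of the raw moments, the kurtosis has differential $dm_4-2K\,dm_2$ at $(0,1,0,K)$. Hence
$$K_N-K=\frac1N\sum_i\psi(Z_i)+o_P(N^{-1/2}),$$
and the central limit theorem applies.

### A.2 The infinite case

Let $\mu$ be the law of $X$, and assume $K(X)=\infty$. Fix an outcome for which the empirical distribution functions converge uniformly. Suppose that $K_N$ is bounded along a subsequence.

Along a further subsequence, the empirical laws of the normalized samples converge weakly to a law $\nu$ on $\mathbb R$. By uniform integrability and Fatou's lemma, $\nu$ has moments $(0,1,0)$ and a finite fourth moment.

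Write the normalizing maps as $L_N(t)=(a_Nt+b_N)/(c_Nt+d_N)$. Choose the coefficient vectors of unit length, with $c_NX_i+d_N>0$ for $i\le N$. We may assume that they converge to $(a,b,c,d)$. Then $ct+d\ge0$ on the support of $\mu$.

Suppose $ad-bc>0$. Then $L_N$ converges uniformly on the circle $\mathbb R\cup\{\infty\}$ to a Möbius map $M$, and $\nu$ is the law of $M(X)$. Since $\nu$ has no mass at infinity, the pole is not an atom of $\mu$. Thus $M$ is admissible and $K(X)<\infty$, a contradiction.

Suppose $ad-bc=0$. Then $L_N$ converges to a constant $q$, locally uniformly on the circle minus one point $p$. We may also assume $L_N(p)\to q'$. It follows that
$$\nu=(1-w)\delta_q+w\delta_{q'},\qquad w=\mu(\{p\}).$$
Unit variance and zero skewness force $q\ne q'$ and $w=1/2$. Each $L_N$ increases on the range of the sample, so samples on both sides of $p$ would force $q'=q$. Hence $p$ is an endpoint of the support with mass $1/2$, which we excluded.

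Therefore $K_N\to\infty$. ∎

## Appendix B: Proof of Theorem 5.2

Standardize $X$. This preserves (5), with a different constant. Put $B=\max_{i\le N}X_i$. Almost surely $B\to\infty$, $\max_{i\le N}|X_i|=o(N^{1/3})$, and the sample skewness is eventually negative. By the proof of Proposition 2.1, there is $s_N\in(0,1/B)$ such that the signal
$$Z_i=\frac{X_i}{1-s_NX_i}$$
has zero skewness. Its kurtosis is $K_N$.

Let $A=\{i\le N:X_i>B/2\}$, so that $|A|/N\to0$. For $i\notin A$ we have $|Z_i|\le2|X_i|$. Moreover, $Z_i-X_i\to0$ uniformly over bounded $X_i$. The strong law and truncation give
$$\frac1N\sum_{i\notin A}Z_i^k\to\mathbb EX^k\quad(k\le3),\qquad \frac1N\sum_{i\notin A}Z_i^4=o(N^{1/3}).\tag{6}$$

Put $a_k=\frac1N\sum_{i\in A}Z_i^k$, whose terms are positive. Hölder's inequality gives $a_1=o(a_3^{1/3})$ and $a_2=o(a_3^{2/3})$. The vanishing of the third central moment now reads
$$0=\gamma+a_3+o(1+a_3).$$
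So $a_3\to|\gamma|$, and $a_1,a_2\to0$. The signal $(Z_i)$ thus has mean tending to $0$ and variance tending to $1$, and
$$K_N=(1+o(1))\,\frac1N\sum_iZ_i^4 .$$
On $A$ we have $B/2\le Z_i\le(Na_3)^{1/3}$, so
$$\tfrac12Ba_3\le a_4\le N^{1/3}a_3^{4/3}.$$
Together with (6), this proves both almost sure assertions.

Now assume (5). It implies that $u\mapsto\bar F(1/u)^\beta$ is Lipschitz with constant $C$ for small $u>0$. Generate the $X_i$ from independent uniform variables $U_i$ by the quantile transform, so that $\bar F(X_i)=U_i$ when $X_i$ is large. Let $U_{(1)}<U_{(2)}$ be the two smallest of $U_1,\dots,U_N$, and let $j$ be the index of the smallest. The ratio $V=U_{(1)}/U_{(2)}$ is uniform on $(0,1)$ for every $N$.

For large $N$ and $i\in A\setminus\{j\}$,
$$\frac1{Z_i}=\frac1{X_i}-s_N\ge\frac1{X_i}-\frac1B\ge\frac{U_i^\beta-U_{(1)}^\beta}{C}\ge\frac{1-V^\beta}{C}\,U_i^\beta .$$
Therefore
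$$\frac1N\sum_{i\in A\setminus\{j\}}Z_i^3\le\frac{C^3}{(1-V^\beta)^3}\cdot\frac1N\sum_{i\in A}U_i^{-3\beta}.$$
The first factor is bounded in probability. The second tends to zero almost surely, because $U_i^{-3\beta}$ is integrable and $U_i\le\bar F(B/2)\to0$ on $A$.

Since $a_3\to|\gamma|$, it follows that $Z_j^3/N\to|\gamma|$ in probability. Finally,
$$K_N\ge(1+o(1))\,\frac{Z_j^4}{N}=(1+o_P(1))\,N^{1/3}|\gamma|^{4/3},$$
which matches the upper bound. ∎

## References

[1] E. Martínez-Enríquez, M. d. M. González, and J. Portilla, "Deterministic decoupling of global features and its application to data analysis," arXiv:2207.02132, 2022.

[2] W. R. van Zwet, *Convex Transformations of Random Variables*. Amsterdam: Mathematisch Centrum, 1964.

[3] H. Oja, "On location, scale, skewness and kurtosis of univariate distributions," *Scand. J. Statist.*, vol. 8, pp. 154–168, 1981.

[4] A. Eberl and B. Klar, "Centre-free kurtosis orderings for asymmetric distributions," *Statist. Papers*, vol. 65, pp. 415–433, 2024.

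[5] A. Eberl and B. Klar, "Measures of kurtosis: inadmissible for asymmetric distributions?" *Metrika*, 2024, doi:10.1007/s00184-024-00959-z.

[6] K. P. Balanda and H. L. MacGillivray, "Kurtosis and spread," *Canad. J. Statist.*, vol. 18, pp. 17–30, 1990.

[7] D. C. Blest, "A new measure of kurtosis adjusted for skewness," *Aust. N. Z. J. Stat.*, vol. 45, pp. 175–179, 2003.

[8] M. C. Jones, J. F. Rosco, and A. Pewsey, "Skewness-invariant measures of kurtosis," *Amer. Statist.*, vol. 65, pp. 89–95, 2011.

[9] W. de Melo and S. van Strien, *One-Dimensional Dynamics*. Berlin: Springer, 1993.

[10] C. Loewner, "Some classes of functions defined by difference or differential inequalities," *Bull. Amer. Math. Soc.*, vol. 56, pp. 308–319, 1950.

[11] C. Loewner, "On semigroups in analysis and geometry," *Bull. Amer. Math. Soc.*, vol. 70, pp. 1–15, 1964.

[12] D. C. Keenan and A. Snow, "The Schwarzian derivative as a ranking of downside risk aversion," *J. Risk Uncertain.*, vol. 44, pp. 149–160, 2012.

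[13] M. Ataei and S. Forouzi, "Derangetropy operators," arXiv:2607.24705, 2026.

[14] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, pp. 1251–1279, 1963.

[15] H. S. Wall, *Analytic Theory of Continued Fractions*. New York: Van Nostrand, 1948.

[16] S. Chatterjee, "A note about the uniform distribution on the intersection of a simplex and a sphere," *J. Topol. Anal.*, vol. 9, pp. 717–738, 2017.
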